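\documentclass[reprint,onecolumn,amsmath,amssymb,pra,nofootinbib]{revtex4-2}
\usepackage{amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\W}{\mathrm{W}_1}
\newcommand{\MMD}{\mathrm{MMD}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\FI}{\mathrm{FI}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\qs}{q^{(s)}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Classical polynomial generators match constant-depth Born machines\\ at extensive transport tolerance}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A certificate for a quantum generative model is evidence of quantum advantage only if no small classical generator could earn it too.
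The outputs of constant-depth circuits are believed to be hard to sample in total variation.
We prove that this hardness disappears in the Hamming--Wasserstein distance at any tolerance proportional to the qubit number.
Take any constant-depth circuit on $n$ qubits with gates of bounded size, on any connectivity, ideal or locally noisy, and any $\eps>0$.
Then the signs of $n$ polynomials in $O(n)$ random bits reproduce its output within transport distance $\eps n$, and their degree does not depend on $n$.
The coefficients depend on the circuit; we prove that they exist and give no efficient way to find them.
If classical input bits control the gates, with boundedly many bits per gate and gates per bit, a single polynomial map works on average over uniformly random inputs.
It follows that on such inputs every bounded-degree local objective is matched, up to $\eps n$, by a deterministic classical local rule tailored to the circuit and the graph.
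This covers constant-depth approximate optimization with random signs on any fixed bounded-degree graph.
The proof rests on a Fisher information that does certify a shallow Born machine, taken with respect to the smoothed outcome and not the circuit parameters.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A quantum circuit Born machine generates data by measuring a parameterized state~\cite{Liu2018,Benedetti2019}.
The case for building one is that its samples may be out of reach of classical generators~\cite{Coyle2020}, and the case can be made at constant depth.
Shallow circuits are hard to simulate under complexity assumptions~\cite{Terhal2004,Gao2017,BermejoVega2018}, and they outperform shallow classical circuits unconditionally~\cite{BGK2018,Grier2025}.
These results concern exact sampling, total variation, or constraints that a few wrong bits can violate.

Trained generators are judged by other standards.
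A black-box certificate in total variation costs exponentially many shots on flat targets~\cite{Hangleiter2019,LiuPlacidi2026}.
Leyton-Ortega and Hamilton~\cite{LOH2026} showed that the Fisher trace of a real-amplitude Born machine says nothing about its fit.
They based certification on the Wasserstein distance with Hamming cost, backed by the maximum mean discrepancy (MMD), and left certification under device noise open.
Noise changes the scale of the tolerance.
Readout flips at rate $\theta$ move a distribution by at least $\theta\sum_j|\E Z_j|$ in transport distance, where $Z_j=\pm1$ are the outcome bits.
For a generic uncorrected device the relevant tolerance is therefore \emph{extensive}, of the form $\eps n$.

In this paper we determine whether a sampling advantage of a shallow Born machine can survive such a tolerance.
On a lattice of fixed dimension it plainly cannot, since deleting a small fraction of the gates leaves independent patches of bounded size.
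An expander admits no such cut.
Other classical samplers for shallow circuits need a special geometry with random gates or noise~\cite{Napp2022,Koenig2026}, or a peaked output~\cite{BGL2024}.
Recent work on classical imitation of Born machines addresses low-order moments~\cite{IQP2026,Crognaletti2026,Kurkin2026}, and these do not control the transport distance.
For example, a constant-depth CNOT circuit generates the dual of a good low-density parity-check code~\cite{Gallager1962}.
Its marginals are uniform up to linear order, while its entropy deficit keeps it at distance $\Omega(n)$ from uniform.
To our knowledge, no polynomial-size sampler with transport error $\eps n$ was known for general connectivity.

We show that one always exists (Theorem~\ref{thm:main}).
It evaluates polynomials of bounded degree on random bits and outputs their signs.
The gates and the connectivity are arbitrary, and no noise is needed.
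The statement is one of expressive power, because the polynomials depend on the circuit.
They need not depend on its classical inputs, however.
When the inputs are uniformly random and enter locally, one polynomial map simulates the whole input--output behavior on average.

Two consequences follow.
The classical generator reproduces both scores of Ref.~\cite{LOH2026} against every target, up to $\eps n$ for the transport distance and $\sqrt{2\eps}$ for the discrepancy.
Moreover, on uniformly random inputs, constant-depth quantum algorithms have no extensive advantage on bounded-degree local objectives over classical local rules that may be tailored to the circuit and the graph.
We also show that a tolerance $n^{1-\alpha}$ with $\alpha>0$ is as hard to meet as total variation.

The proof has three ingredients.
First, the relative Fisher information of the Gaussian-smoothed outcome bounds the transport distance to a shallow Born distribution.
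Second, the smoothed distribution is close in Fisher information to one whose score is Lipschitz with a constant independent of $n$.
Third, a Langevin diffusion driven by that score, started at a typical point, reaches small Fisher information in bounded time.
When its output coordinates run fast, the no-signaling property decouples its input coordinates, so that they can be steered to a prescribed input.

The remainder has the following layout.
Section~\ref{sec:setting} defines the metrics and the circuits, and Sec.~\ref{sec:fisher} gives the Fisher certificate.
Section~\ref{sec:generator} states the main theorem and describes the generator, and Sec.~\ref{sec:consequences} draws its consequences.
Sections~\ref{sec:discussion} and~\ref{sec:conclusion} give the limitations and the conclusion.
All proofs are in Appendix~\ref{app:proofs}.

\section{Setting}\label{sec:setting}

\subsection{Metrics and tolerances}

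Outcomes lie in $\{\pm1\}^n$, with $+1$ standing for $|0\rangle$.
The transport distance $\W(p,q)$ is the least expected Hamming distance $d_H$ over couplings of $p$ and $q$.
Equivalently, it is the largest value of $\E_pf-\E_qf$ over functions $f$ that are $1$-Lipschitz for $d_H$.
We write $\TV$ for total variation, $\KL$ for relative entropy and $h$ for binary entropy, with natural logarithms.
The discrepancy $\MMD$ uses the kernel $e^{-d_H/n}$ of Ref.~\cite{LOH2026}.
The Euclidean norm is $|\cdot|$, and $\sgn0=1$.

For smooth positive densities on $\R^n$ the relative Fisher information is
\begin{equation}
\FI(\nu\|\mu)=\E_\nu\bigl|\nabla\log(\nu/\mu)\bigr|^2 .
\end{equation}
The gradient acts on the outcome, and no circuit parameter is involved.

\subsection{Local Born machines}\label{sec:machines}

A machine has $n$ sites, split into a set $A$ of input bits and a set $O$ of qubits.
On input $x\in\{\pm1\}^A$ it applies a unitary $U_x$ to the qubits and returns a sample of $q_x(z)=|\langle z|U_x|0\rangle|^2$.
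The case $A=\varnothing$ is the ordinary Born machine.
With $\mathsf H$ the Hadamard gate, put
\begin{equation}
V=\Bigl(\sum_x|x\rangle\langle x|\otimes U_x\Bigr)\bigl(\mathsf H^{\otimes A}\otimes I\bigr).
\end{equation}
Measuring $V|0\rangle$ gives $Z=(X,Z_O)$ with the joint law $q(x,z)=2^{-|A|}q_x(z)$.

We call the machine \emph{$\ell$-local} if there are sets of sites $L_1,\dots,L_n$, the light cones, such that:
\begin{enumerate}
\item[(i)] conjugation by $V$ maps every operator on site $i$ to an operator supported on $L_i$;
\item[(ii)] each $L_i$ has at most $\ell$ elements, and each site belongs to at most $\ell$ of the $L_i$.
\end{enumerate}
A depth-$D$ circuit of two-qubit gates without inputs is $2^D$-local on any connectivity.
More generally, $\ell$ is bounded whenever the depth, the gate size, the number of input bits per gate and the number of gates per input bit are bounded.
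Inputs do not relay the light cone of another site, because operators that are diagonal on the inputs commute with the controls.
The inputs may encode couplings, measurement bases, or rotation angles of fixed precision.

Local noise is included.
Each noisy gate has a unitary dilation on a bounded number of fresh qubits, which changes $n$ and $\ell$ by bounded factors.
The extra outputs are discarded at the end, and discarding outputs does not increase $\W$.

We use two immediate facts.
Each $q_x$ is the output of an $\ell$-local machine without inputs.
Also, if $x$ and $x'$ differ only at $a$, then the states $|x\rangle\otimes U_x|0\rangle$ and $|x'\rangle\otimes U_{x'}|0\rangle$ differ by a unitary on $L_a$.
This is the \emph{no-signaling} property: $q_x$ and $q_{x'}$ have the same marginal outside $L_a$.
For all pairs of inputs it gives
\begin{equation}\label{eq:inputlip}
\W(q_x,q_{x'})\le\ell\,d_H(x,x').
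\end{equation}

\section{The Fisher information of the outcome as a certificate}\label{sec:fisher}

Throughout this section and the next, $q$ is the joint law of an $\ell$-local machine.

\subsection{Local variances}

For $\phi:\{\pm1\}^n\to\R$ define
\begin{equation}
\mathcal E(\phi)=\sum_{i=1}^n\E_q\Var_q\bigl(\phi(Z)\,\big|\,Z_{L_i^c}\bigr).
\end{equation}
This quantity is small when $\phi$ barely changes under resampling of one light cone.

\begin{proposition}[Local variances bound the transport distance]\label{prop:local}
Every probability distribution of the form $\nu=\phi^2q$ with $\phi\ge0$ satisfies
\begin{equation}\label{eq:local}
\W(\nu,q)\le\ell\sqrt{2n\,\mathcal E(\phi)},\qquad
\W(\nu,q)\le\ell\sqrt{2n\,\KL(\nu\|q)} .
\end{equation}
\end{proposition}

The first bound is a transport--information inequality in the sense of Guillin \emph{et al.}~\cite{Guillin2009}.
We multiply the circuit's state by $\phi$, observe that the result has low energy for the parent Hamiltonian, and remove the excitations one at a time.
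The last step is the telescoping argument of De Palma \emph{et al.}~\cite{DePalma2021}.
Links between parent Hamiltonians and Markov chains on outcomes were used in Refs.~\cite{BGL2022,HPS2024}.
The second bound is a form of the known concentration of shallow circuits~\cite{DePalma2023,Anshu2023}, and we derive it from the first.

\subsection{Gaussian smoothing}

Fix $s\ge2$, and let $\gamma_s$ be the density of $N(0,sI)$ in whichever dimension is needed.
For $Z\sim q$ and an independent standard Gaussian $G$, the vector $Y=sZ+\sqrt s\,G$ has density
\begin{equation}\label{eq:qs}
\qs(y)=\gamma_s(y)\,e^{\Phi(y)-sn/2},\qquad \Phi(y)=\log\E_q\,e^{y\cdot Z}.
\end{equation}
Its posterior mean is $m(y)=\nabla\Phi(y)=\E[Z\,|\,Y=y]$.
The same observation process underlies the Wasserstein sampler of Ref.~\cite{ElAlaoui2022} for spin glasses.
We return to the cube with the $1$-Lipschitz clipping $\sigma(u)=\max\{-1,\min\{1,2u/s\}\}$, applied to each coordinate.
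Set
\begin{equation}
K=2\ell^2s\,e^{\ell s/2}.
\end{equation}

\begin{proposition}[Fisher certificate]\label{prop:fisher}
For every smooth positive density $\nu$ on $\R^n$ there is a coupling of $Y\sim\nu$ and $Z\sim q$ with
\begin{equation}\label{eq:fisher}
\E\,\#\{j:\sigma(Y_j)\ne Z_j\}\le n\,e^{-s/8}+K\sqrt{n\,\FI(\nu\|\qs)} .
\end{equation}
\end{proposition}

The constant $K$ does not depend on $n$, because smoothing has to bridge only one light cone at a time.
The bridging estimate is of the kind known for Gaussian convolutions of compactly supported measures~\cite{Bardet2018}.

\subsection{A surrogate with a Lipschitz score}

The score of $\qs$ can be very steep, since the eigenvalues of the posterior covariance $\nabla^2\Phi$ can grow with $n$.
For $0<\tau\le1$ we replace $\Phi$ by its Moreau envelope, a standard device in Langevin sampling~\cite{Durmus2018}:
\begin{equation}\label{eq:surrogate}
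\Phi_\tau(y)=\min_{y'}\Bigl\{\Phi(y')+\frac{|y-y'|^2}{2\tau}\Bigr\},\qquad
\mu\propto\gamma_s\,e^{\Phi_\tau},\qquad
b=\nabla\log\mu=\nabla\Phi_\tau-\frac ys .
\end{equation}

\begin{proposition}[Surrogate]\label{prop:surrogate}
The score $b$ is smooth and $(1/\tau)$-Lipschitz. Moreover,
\begin{equation}\label{eq:surrogatebounds}
\FI(\mu\|\qs)=\E_\mu|\nabla\Phi_\tau-m|^2\le n\sqrt\tau,\qquad
\E_\mu|Y|^2\le4s^2n,\qquad \E_\mu|b|^2\le9n .
\end{equation}
\end{proposition}

Uniform closeness of $\Phi_\tau$ to $\Phi$ gives closeness in relative entropy at once.
The proposition asserts closeness of the gradients, which comes from the identity $\dv m=n-|m|^2$ for distributions on the cube.

\section{The classical generator}\label{sec:generator}

\subsection{Main result}

\begin{theorem}[Polynomial generators for local Born machines]\label{thm:main}
For every $\ell\ge1$ and $\eps>0$ there are integers $k$ and $r$, depending only on $\ell$ and $\eps$, with the following property.
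For every $\ell$-local machine on $n$ sites there is a map
\[
P:\{\pm1\}^A\times\{\pm1\}^{rn}\to\R^O
\]
whose coordinates are polynomials of degree at most $k$, and a coupling of a uniform pair $(X,\omega)$ with $(X,Z_O)\sim q$, such that
\begin{equation}\label{eq:main}
\E\,|P(X,\omega)-Z_O|^2\le\eps n .
\end{equation}
In particular, if $\tilde q_x$ is the law of $\sgn P(x,\omega)$ for uniform $\omega$, then
\begin{equation}\label{eq:mainW}
\E_X\,\W(\tilde q_X,q_X)\le\eps n .
\end{equation}
For a machine without inputs this reads $\W(\tilde q,q)\le\eps n$.
\end{theorem}

Each coordinate of $P$ has $n^{O(k)}$ monomials, and its coefficients can be rounded to $O(\log n)$ bits with negligible loss.
For fixed $\ell$ and $\eps$, the generator is thus a Boolean circuit of polynomial size.
Every fixed setting of the gates has a generator of its own, by the case $A=\varnothing$.
With inputs, Markov's inequality shows that one generator has error at most $\sqrt\eps\,n$ on all but a fraction $\sqrt\eps$ of them.

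\subsection{Construction}\label{sec:construction}

Fix $\kappa\ge1$ and $T>0$.
Let $M(t)=I$ for $-1\le t<0$.
For $t\ge0$, let $M(t)$ be diagonal with entries $1$ on $A$ and $\kappa$ on $O$.
With $B$ a standard Brownian motion in $\R^n$, consider
\begin{equation}\label{eq:sde}
dY=M(t)\,b(Y)\,dt+\sqrt{2M(t)}\,dB,\qquad Y(-1)=y,
\end{equation}
and let $\nu_t^y$ be the law of $Y(t)$.
Both stages of this diffusion are reversible for $\mu$.

\begin{lemma}[Small Fisher information from a typical start]\label{lem:dissipation}
For every $\kappa\ge1$ and $T>0$,
\begin{equation}\label{eq:dissipation}
\frac1T\int_0^T\!\!\int\FI(\nu_t^y\|\qs)\,\mu(dy)\,dt\le n\Bigl(\frac{8s}{T}+2\sqrt\tau\Bigr).
\end{equation}
\end{lemma}

That a Langevin diffusion reaches small Fisher information without any mixing assumption is the principle of Refs.~\cite{Balasubramanian2022,LiuMohanty2024}.
Here we start it from $\mu$, so that on average over $y$ it stays where the surrogate score is accurate.
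No error is then amplified by the Lipschitz constant $1/\tau$.
For $A=\varnothing$, Proposition~\ref{prop:fisher} now shows that some starting point gives an accurate sampler, which is a Lipschitz function of the noise.
Such an approximation should be distinguished from the exact Lipschitz transport maps of Refs.~\cite{Mikulincer2021,Fathi2023}, which need convexity or perturbative hypotheses on the target.

With inputs, this produces an approximate sample of the pair $(X,Z_O)$, whereas the generator must answer an input that it is handed.
Under $\qs$ each input coordinate has the density
$w(u)=\frac12[\gamma_s(u-s)+\gamma_s(u+s)]$, whose score is $\beta(u)=\tanh u-u/s$.
For $a\in A$ and $t\ge0$, define the one-dimensional diffusion
\begin{equation}\label{eq:hat}
d\hat Y_a=\beta(\hat Y_a)\,dt+\sqrt2\,dB_a .
\end{equation}
It uses the same noise $B_a$ as Eq.~\eqref{eq:sde}, and starts from $\hat Y_a(0)\sim w$ drawn independently of everything else.

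\begin{lemma}[The inputs decouple]\label{lem:tracking}
If $Y(-1)\sim\mu$, then
\begin{equation}\label{eq:tracking}
\frac1T\int_0^T\sum_{a\in A}\E\,|Y_a(t)-\hat Y_a(t)|\,dt
\le n\Bigl[\frac{8s^3e^{s/2}}{T}+2Ke^{T}\bigl(\sqrt{T/\kappa}+T\tau^{1/4}\bigr)\Bigr].
\end{equation}
\end{lemma}

No-signaling makes the force of the other sites on an input a divergence in the output coordinates.
Fast motion of the outputs averages this force away, by the variance bound of Kipnis and Varadhan~\cite{Kipnis1986}.
The generator then obtains a prescribed input $x_a$ by choosing the overall sign of the noise at site $a$.

\section{Consequences for certification and optimization}\label{sec:consequences}

\subsection{Transport and discrepancy certificates}

\begin{corollary}[Both scores are reproduced]\label{cor:scores}
Let $q$ be the output of an $\ell$-local machine without inputs, and let $\tilde q$ be the generator of Theorem~\ref{thm:main}. For every target $p$,
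\begin{equation}
|\W(p,\tilde q)-\W(p,q)|\le\eps n,\qquad |\MMD(p,\tilde q)-\MMD(p,q)|\le\sqrt{2\eps}.
\end{equation}
\end{corollary}

A machine that meets the two tolerances with these margins is therefore matched by a classical generator that meets them as well.
Up to a constant factor, the transport statement holds for any ground cost bounded by a constant multiple of $d_H$.
This includes the weighted and the parity-augmented costs of Ref.~\cite{LOH2026} when their weights are bounded.

\subsection{Local objectives}

An objective of degree $\Delta$ is a sum $C(x,z)=\sum_vc_v(x,z)$ with $0\le c_v\le1$.
Each term depends on a set $S_v$ of at most $\Delta$ sites, and each site lies in at most $\Delta$ of these sets.
Its graph joins two sites when they lie in a common $S_v$.

\begin{corollary}[Classical local rules match shallow circuits on random inputs]\label{cor:objective}
For every $\ell$, $\Delta$ and $\eps>0$ there is a radius $R$ with the following property.
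For every $\ell$-local machine and every objective $C$ of degree $\Delta$ on its sites, there is a deterministic map $f:\{\pm1\}^A\to\{\pm1\}^O$ such that each $f_j$ reads only the inputs within graph distance $R$ of $j$, and
\begin{equation}
\E\,C(X,f(X))\ge\E\,C(X,Z_O)-\eps n,\qquad (X,Z_O)\sim q .
\end{equation}
\end{corollary}

An example is the quantum approximate optimization algorithm~\cite{Farhi2014} at constant depth, on a fixed hypergraph of bounded degree and edge size whose couplings have independent uniform signs.
Earlier comparisons with classical local algorithms treat particular problems, depths or girths~\cite{Hastings2019,Barak2022,Apte2026}.
The corollary needs no such restriction.
In exchange, the classical rule may have a larger radius and may depend on the circuit and on the whole hypergraph.
It is fixed before the signs are drawn.

\subsection{The scale of the tolerance}

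The usual argument with parallel copies shows that the exponent of $n$ in the tolerance cannot be lowered, unless shallow circuits are easy in total variation.

\begin{proposition}[Smaller tolerances]\label{prop:scale}
Fix $\ell$ and $0<\alpha<1$.
Suppose that every $\ell$-local machine without inputs has a classical sampling circuit of size $n^{O(1)}$ with transport error at most $n^{1-\alpha}$.
Then, for every $0<\eta<1$, every such machine has a classical sampling circuit of size $(n/\eta)^{O(1)}$ with total-variation error at most $\eta$.
\end{proposition}

For large enough $\ell$, this conclusion would contradict the nonuniform versions of the hardness conjectures of Refs.~\cite{Gao2017,BermejoVega2018}.

\section{Discussion and limitations}\label{sec:discussion}

Theorem~\ref{thm:main} is an existence statement.
The generator encodes a typical point $y$ and the response of the surrogate score along the diffusion, and we do not know how to compute these efficiently from the gate list.
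An advantage in learning or in finding a generator is therefore not excluded.
The theorem excludes an advantage in the size of the generator beyond a polynomial.

The constants are very large.
For $\eps\le1/2$, the Lipschitz constant in the proof is of order $\exp[(\ell/\eps)^{O(\ell)}]$ without inputs, and has one more exponential with them.
The result is thus asymptotic and gives no practical sampler.
It does not cover the fixed tolerance $0.05$ used in Ref.~\cite{LOH2026}, nor the universal ansatz studied there, whose depth grows with $n$.
With inputs, the guarantee is an average over the uniform distribution and says nothing about a single generator for worst-case inputs.

Each output of the generator may depend on many random bits.
Corollary~\ref{cor:objective} removes this dependence for local objectives, but not for the full distribution.
We leave open whether classical circuits of constant depth and bounded fan-in suffice in Eq.~\eqref{eq:mainW}.
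In total variation they do not~\cite{Grier2025}.

\section{Conclusion}\label{sec:conclusion}

We have proved that, at any fixed extensive transport tolerance, a Born machine with bounded light cones is reproduced by a classical polynomial generator of bounded degree.
The result holds on every connectivity, with or without local noise, and on average over uniformly random local inputs.
A claim that a quantum generator has no polynomial-size classical counterpart must therefore rest on light cones that grow with the system, on a finer measure of error, or on inputs outside this model.

\appendix
\section{Proofs}\label{app:proofs}

We use the Gibbs inequality
\begin{equation}\label{eq:gibbs}
\E_\nu f\le\lambda^{-1}\bigl[\KL(\nu\|\mu)+\log\E_\mu e^{\lambda f}\bigr],\qquad\lambda>0,
\end{equation}
and three standard facts from analysis~\cite{BGLbook,AGS}.
\begin{enumerate}
\item[(F1)] A Gaussian $\gamma$ of covariance $sI$ satisfies $\KL(\nu\|\gamma)\le\frac s2\FI(\nu\|\gamma)$.
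\item[(F2)] For Lipschitz $b$, the path law of $dY=b(Y)\,dt+\sqrt2\,dB$ has relative entropy $\frac14\E\int|b(Y)|^2dt$ with respect to the driftless law with the same start (Girsanov).
\item[(F3)] Let $b=\nabla\log\mu$ be smooth and Lipschitz, and let $M\succeq I$ be constant. If $\nu_0$ has finite second moment, the laws $\nu_t$ of $dY=Mb(Y)\,dt+\sqrt{2M}\,dB$ are smooth and positive for $t>0$ and satisfy $\int_0^\infty\FI(\nu_t\|\mu)\,dt\le\KL(\nu_0\|\mu)$ (entropy dissipation).
\end{enumerate}

We also need one Gaussian estimate.
Let $z,z'$ be points of the cube with $d_H(z,z')\le\ell$, and put $z_t=(1-t)z+tz'$.
Expanding the squares gives
$\gamma_s(y-sz_t)=e^{st(1-t)|z-z'|^2/2}\,\gamma_s(y-sz)^{1-t}\gamma_s(y-sz')^{t}$.
Since $|z-z'|^2\le4\ell$, the inequality of the arithmetic and geometric means yields
\begin{equation}\label{eq:interp}
\int_0^1\gamma_s(y-sz_t)\,dt\le\tfrac12e^{\ell s/2}\bigl[\gamma_s(y-sz)+\gamma_s(y-sz')\bigr].
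\end{equation}

\subsection{Proofs of Propositions~\ref{prop:local}--\ref{prop:surrogate}}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Let $|\psi\rangle=V|0\rangle$, and regard functions of the outcome as diagonal operators.
Then $|\chi\rangle=\phi|\psi\rangle$ is a unit vector with Born distribution $\nu$.

\textbf{Step 1 (Excitations).}
The projector $\Pi_i=V|1\rangle\langle1|_iV^\dagger$ is supported on $L_i$ and annihilates $|\psi\rangle$.
It commutes with $\phi_i=\E_q[\phi\,|\,Z_{L_i^c}]$, so $\Pi_i|\chi\rangle=\Pi_i(\phi-\phi_i)|\psi\rangle$.
Hence $e_i:=\langle\chi|\Pi_i|\chi\rangle\le\E_q(\phi-\phi_i)^2$, and $\sum_ie_i\le\mathcal E(\phi)$.

\textbf{Step 2 (Resetting).}
Let $\mathcal R_i$ be the channel with Kraus operators $V|0\rangle\langle0|_iV^\dagger=1-\Pi_i$ and $V|0\rangle\langle1|_iV^\dagger$.
Put $\rho_0=|\chi\rangle\langle\chi|$ and $\rho_i=\mathcal R_i(\rho_{i-1})$.
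After conjugation by $V^\dagger$, these channels reset distinct qubits.
Therefore $\rho_n=|\psi\rangle\langle\psi|$ and $\operatorname{Tr}\Pi_i\rho_{i-1}=e_i$.

The first Kraus operator shows that a purification of $\rho_{i-1}$ has squared fidelity at least $(1-e_i)^2$ with its image under $\mathcal R_i$.
The trace distance between $\rho_{i-1}$ and $\rho_i$ is thus at most $[1-(1-e_i)^2]^{1/2}\le\sqrt{2e_i}$.
Their Born distributions have the same marginal outside $L_i$, since $\mathcal R_i$ acts on $L_i$.
Couple them identically outside $L_i$ and, conditionally, maximally on $L_i$.
This costs at most $\ell\sqrt{2e_i}$.
Summing over $i$ and applying Cauchy--Schwarz gives the first bound.

\textbf{Step 3 (Entropy).}
Let $f$ be $1$-Lipschitz with $\E_qf=0$, and let $\phi^2=e^{\lambda f}/\E_qe^{\lambda f}$ with $\lambda>0$.
If $z$ and $z'$ agree outside $L_i$, then
$(\phi(z)-\phi(z'))^2\le(\lambda\ell/2)^2(\phi(z)^2+\phi(z')^2)$.
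A conditional variance is half the mean squared difference of two conditionally independent copies, so $\mathcal E(\phi)\le n\lambda^2\ell^2/4$.
The first bound now gives
\[
\frac{d}{d\lambda}\log\E_qe^{\lambda f}=\E_{\phi^2q}f\le\lambda\ell^2n,
\qquad\text{so}\qquad \log\E_qe^{\lambda f}\le\tfrac12\lambda^2\ell^2n .
\]
Optimizing Eq.~\eqref{eq:gibbs} over $\lambda$, and then over $f$, gives the second bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fisher}]
Write $\nu=\varphi^2\qs$ and assume that $\mathcal I:=\FI(\nu\|\qs)=4\E_{\qs}|\nabla\varphi|^2$ is finite.
Let $(Y,Z')$ have the joint density $\varphi(y)^2q(z)\gamma_s(y-sz)$.
Then $Y\sim\nu$, and $Z'\sim\phi^2q$ with $\phi(z)^2=\E\,\varphi(sz+\sqrt s\,G)^2$.

\textbf{Step 1 (From $Y$ to $Z'$).}
Under $N(sz,sI)$ the events $\sigma(Y_j)\ne z_j$ are independent, and each has probability at most $e^{-s/8}$.
Given $Z'=z$, the law of $Y$ has density $\varphi^2/\phi(z)^2$ relative to this Gaussian.
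Its relative Fisher information, averaged over $Z'$, is $\mathcal I$.
By (F1), its average relative entropy is at most $s\mathcal I/2$.
Hoeffding's lemma and Eq.~\eqref{eq:gibbs} then give
\[
\E\,\#\{j:\sigma(Y_j)\ne Z'_j\}\le ne^{-s/8}+\tfrac12\sqrt{ns\mathcal I}.
\]

\textbf{Step 2 (From $Z'$ to $Z$).}
Put $N_i(z)=\E\,|\nabla_{L_i}\varphi(sz+\sqrt s\,G)|^2$, where the gradient is taken in the coordinates of $L_i$.
For $z,z'$ that agree outside $L_i$, the triangle inequality in $L^2$, Cauchy--Schwarz along the segment, and Eq.~\eqref{eq:interp} give
\begin{align*}
(\phi(z)-\phi(z'))^2&\le\E\bigl[\varphi(sz+\sqrt s\,G)-\varphi(sz'+\sqrt s\,G)\bigr]^2\\
&\le4\ell s^2\int_0^1\!\!\int|\nabla_{L_i}\varphi(y)|^2\gamma_s(y-sz_t)\,dy\,dt
\le2\ell s^2e^{\ell s/2}\bigl[N_i(z)+N_i(z')\bigr].
\end{align*}
The $i$th term of $\mathcal E(\phi)$ is therefore at most $2\ell s^2e^{\ell s/2}\,\E_{\qs}|\nabla_{L_i}\varphi|^2$.
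Each site lies in at most $\ell$ cones, so $\mathcal E(\phi)\le\frac12\ell^2s^2e^{\ell s/2}\mathcal I$.
Proposition~\ref{prop:local} couples $Z'$ to some $Z\sim q$ at cost at most $\ell^2s\,e^{\ell s/4}\sqrt{n\mathcal I}$.
Gluing the two couplings proves Eq.~\eqref{eq:fisher}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:surrogate}]
\textbf{Step 1 (The envelope).}
The function $\Phi$ is smooth and convex, with $|m|\le\sqrt n$.
Its Hessian is the posterior covariance, whose trace is $\dv m=n-|m|^2$.
The minimizer $y'$ in Eq.~\eqref{eq:surrogate} solves $y=y'+\tau m(y')$ and depends smoothly on $y$.
Thus
\[
\tilde m(y):=\nabla\Phi_\tau(y)=m(y')=\frac{y-y'}{\tau},\qquad
\nabla\tilde m=\nabla^2\Phi(y')\bigl[I+\tau\nabla^2\Phi(y')\bigr]^{-1}.
\]
The eigenvalues of $\nabla b$ lie in $[-1/s,1/\tau]$, which proves the Lipschitz bound.
Since $\Phi$ is $\sqrt n$-Lipschitz, $\Phi-\tau n/2\le\Phi_\tau\le\Phi$.
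Hence $\mu/\qs\le e^{\tau n/2}$ and $\KL(\mu\|\qs)\le\tau n/2$.
In particular, $\mu$ has Gaussian tails, which justifies the integrations by parts below.

\textbf{Step 2 (The gradients).}
Monotonicity of $m$ gives $(m(y)-m(y'))\cdot(y-y')\ge0$, that is, $(m-\tilde m)\cdot\tilde m\ge0$.
Therefore $|m-\tilde m|^2\le m\cdot(m-\tilde m)$.
The identity $\int\dv(m\mu)=0$ reads $\E_\mu[n-|m|^2+m\cdot\tilde m-Y\cdot m/s]=0$.
Together these give
\[
\E_\mu|m-\tilde m|^2\le\E_\mu f,\qquad f(y)=n-\frac{y\cdot m(y)}{s}.
\]
Under $\qs$, the variable $f(Y)$ is the conditional expectation given $Y$ of $n-Y\cdot Z/s=-G\cdot Z/\sqrt s$, which has law $N(0,n/s)$.
By Jensen's inequality, $\log\E_{\qs}e^{\lambda f}\le\lambda^2n/2s$.
Equation~\eqref{eq:gibbs} with $\lambda=\sqrt{s\tau}$ gives $\E_\mu f\le n\sqrt{\tau/s}\le n\sqrt\tau$.

\textbf{Step 3 (Moments).}
The identity $\int\dv(y\mu)=0$ gives $\E_\mu|Y|^2/s=n+\E_\mu Y\cdot\tilde m\le n+(n\,\E_\mu|Y|^2)^{1/2}$.
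Hence $(\E_\mu|Y|^2)^{1/2}\le(s+1)\sqrt n\le2s\sqrt n$.
Finally, $|b|\le\sqrt n+|y|/s$ gives $\E_\mu|b|^2\le9n$.
\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:dissipation} and~\ref{lem:tracking}}

\begin{proof}[Proof of Lemma~\ref{lem:dissipation}]
Let $y\sim\mu$, so that $Y(t)\sim\mu$ at all times.
Let $g_y$ be the density of $N(y,2I)$, which is at most $(4\pi)^{-n/2}$. Then
\[
\KL(\nu_0^y\|\mu)=\KL(\nu_0^y\|g_y)+\E_{\nu_0^y}\log g_y-\E_{\nu_0^y}\log\mu .
\]
By (F2), data processing and Eq.~\eqref{eq:surrogatebounds}, the first term has average at most $9n/4$.
The last term averages to the differential entropy of $\mu$, which the second-moment bound limits to $\frac n2\log(8\pi es^2)$.
Hence
\[
\E_y\KL(\nu_0^y\|\mu)\le\frac{9n}4+\frac n2\log(2es^2)\le4sn .
\]
By (F3), the average of $\FI(\nu_t^y\|\mu)$ over $y$ and over $t\in[0,T]$ is at most $4sn/T$.
Moreover,
\[
\FI(\nu_t^y\|\qs)\le2\,\FI(\nu_t^y\|\mu)+2\,\E_{\nu_t^y}|\tilde m-m|^2 .
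\]
By stationarity, the last expectation averages over $y$ to $\E_\mu|\tilde m-m|^2\le n\sqrt\tau$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tracking}]
\textbf{Step 1 (The excess drift is a divergence).}
Fix $a\in A$ and put $g_a(y)=m_a(y)-\tanh y_a$.
Let $\alpha_\pm=\frac12\gamma_s(y_a\mp s)$.
Let $\varrho_\pm(y_{-a})$ be the density of the other coordinates of $sZ+\sqrt s\,G$, given $X_a=\pm1$.
Then $\qs=\alpha_+\varrho_++\alpha_-\varrho_-$, $\;m_a\qs=\alpha_+\varrho_+-\alpha_-\varrho_-$, and $\tanh y_a=(\alpha_+-\alpha_-)/(\alpha_++\alpha_-)$.
It follows that
\[
g_a\qs=\frac{2\alpha_+\alpha_-}{\alpha_++\alpha_-}\,(\varrho_+-\varrho_-).
\]
The inputs are independent, so no-signaling gives a coupling $(\zeta^+,\zeta^-)$ of the laws of $Z_{-a}$ given $X_a=\pm1$ that agrees outside $L_a\cap O$.
With $\zeta_t=(1-t)\zeta^-+t\zeta^+$, we have $\varrho_+-\varrho_-=\dv J$, where
\[
J(y_{-a})=-s\,\E\Bigl[(\zeta^+-\zeta^-)\int_0^1\gamma_s(y_{-a}-s\zeta_t)\,dt\Bigr].
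\]
The field $J$ has components only in $L_a\cap O$.
By Eq.~\eqref{eq:interp}, $|J|\le s\sqrt\ell\,e^{\ell s/2}(\varrho_++\varrho_-)$.
Define
\[
v^a=\frac{2\alpha_+\alpha_-}{\alpha_++\alpha_-}\,\frac{J}{\qs}.
\]
The first factor depends only on $y_a$ and is at most $2\min\{\alpha_+,\alpha_-\}$. Consequently
\begin{equation}\label{eq:stein}
g_a=\dv v^a+v^a\cdot\nabla\log\qs,\qquad |v^a|\le2s\sqrt\ell\,e^{\ell s/2}\le K/\sqrt\ell .
\end{equation}

\textbf{Step 2 (Averaging).}
Put $\tilde g_a=\dv v^a+v^a\cdot b=g_a+v^a\cdot(\tilde m-m)$, which is a bounded function.
Let $\mathcal L$ be the generator of the diffusion for $t\ge0$.
It is self-adjoint in $L^2(\mu)$, with Dirichlet form $\mathcal D(f)=\E_\mu[\nabla f\cdot M\nabla f]$.
Since $v^a$ has components only in $O$, integration by parts gives
\[
\E_\mu[\tilde g_af]=-\E_\mu[v^a\cdot\nabla f]\le K\sqrt{\mathcal D(f)/\kappa}.
\]
This holds for smooth $f$ of compact support, and by density on the whole domain of $\mathcal D$.
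For $f=(\lambda-\mathcal L)^{-1}\tilde g_a$ with $\lambda>0$, we have $\mathcal D(f)\le\E_\mu[\tilde g_af]$, and so $\E_\mu[\tilde g_af]\le K^2/\kappa$.
The function $u\mapsto\E_\mu[\tilde g_a\,e^{u\mathcal L}\tilde g_a]$ is nonnegative.
Letting $\lambda\to0$ shows that its integral over $[0,\infty)$ is at most $K^2/\kappa$.
By stationarity,
\begin{equation}\label{eq:kv}
\E\Bigl(\int_0^t\tilde g_a(Y(u))\,du\Bigr)^2=2\int_0^t(t-u)\,\E_\mu[\tilde g_a\,e^{u\mathcal L}\tilde g_a]\,du\le\frac{2tK^2}{\kappa}.
\end{equation}

\textbf{Step 3 (Comparison with independent diffusions).}
Let $\bar Y_a$ solve Eq.~\eqref{eq:hat} with $\bar Y_a(0)=Y_a(0)$.
The drift of $Y_a$ splits as
\[
b_a(y)=\beta(y_a)+\tilde g_a(y)+\bigl[(\tilde m-m)_a-v^a\cdot(\tilde m-m)\bigr].
\]
Each site lies in at most $\ell$ cones.
By Eq.~\eqref{eq:stein}, the vector of brackets, indexed by $a\in A$, has norm at most $(1+K)|\tilde m-m|$.
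Its norm in $L^2(\mu)$ is therefore at most $2K\sqrt n\,\tau^{1/4}$.
Put $d(t)=(\E|Y_A(t)-\bar Y(t)|^2)^{1/2}$.
The function $\beta$ is $1$-Lipschitz, so for $t\le T$ Eq.~\eqref{eq:kv} gives
\[
d(t)\le\int_0^td(u)\,du+2K\sqrt n\,\bigl(\sqrt{T/\kappa}+T\tau^{1/4}\bigr).
\]
Gr\"onwall's inequality and Cauchy--Schwarz bound $\sum_a\E|Y_a(t)-\bar Y_a(t)|$ by the second term of Eq.~\eqref{eq:tracking}.

\textbf{Step 4 (Forgetting the starting point).}
We compare $\bar Y_a$ with $\hat Y_a$ through a change of distance, as in Ref.~\cite{ChenWang1997}.
Define an increasing function $\xi$ by $w(u)\xi'(u)=\int_u^\infty v\,w(v)\,dv$.
Since $\beta=w'/w$, it solves $\xi''+\beta\xi'=-u$.
Direct integration and Eq.~\eqref{eq:interp} with $\ell=1$ give
\[
\xi'(u)=s+\frac{s}{2w(u)}\int_{-s}^s\gamma_s(u-v)\,dv\le2s^2e^{s/2}.
\]
By It\^o's formula, $\xi(\bar Y_a(t))-\xi(\hat Y_a(t))+\int_0^t(\bar Y_a-\hat Y_a)\,du$ is a martingale.
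Two solutions of Eq.~\eqref{eq:hat} with the same noise keep their initial order.
Multiplying by the sign of the initial difference and taking expectations, we obtain
\[
\int_0^T\E|\bar Y_a-\hat Y_a|\,dt\le2s^2e^{s/2}\,\E|Y_a(0)-\hat Y_a(0)|.
\]
The sums $\sum_a\E|Y_a(0)|$ and $\sum_a\E|\hat Y_a(0)|$ are each at most $2sn$.
This yields the first term of Eq.~\eqref{eq:tracking}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
\textbf{Step 1 (Parameters).}
Choose $0<\delta\le1/2$ so small that
\[
4\bigl[(1+\ell)\delta+\ell\sqrt{2h(\delta)}\bigr]\le\eps/9 .
\]
For a starting point $y$ and a time $t$, put
\[
\delta(y,t)=e^{-s/8}+K\sqrt{\FI(\nu_t^y\|\qs)/n}+\frac1n\sum_{a\in A}\E\bigl[|Y_a(t)-\hat Y_a(t)|\,\big|\,Y(-1)=y\bigr].
\]
By Lemmas~\ref{lem:dissipation} and~\ref{lem:tracking} and Jensen's inequality, its average over $y\sim\mu$ and uniform $t\in[0,T]$ is at most
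\[
e^{-s/8}+\Bigl[K\sqrt{8s/T}+\frac{8s^3e^{s/2}}T\Bigr]+\Bigl[2K\tau^{1/4}+2Ke^T\bigl(\sqrt{T/\kappa}+T\tau^{1/4}\bigr)\Bigr].
\]
Choose first $s$, then $T$, and then $\tau$ and $\kappa$, so that each of the three terms is at most $\delta/3$.
These choices depend only on $\ell$ and $\eps$.
Fix a pair $(y,t)$ with $\delta(y,t)\le\delta$, and from now on start the diffusion at this $y$.

\textbf{Step 2 (Identifying the input).}
Put $X^*_a=\sgn\hat Y_a(t)$.
These are independent uniform signs.
Proposition~\ref{prop:fisher} couples $Y(t)$ to some $Z'=(X',Z'_O)\sim q$.
If $\sigma(Y_a(t))=X'_a$ and $X^*_a\ne X'_a$, then $|Y_a(t)-\hat Y_a(t)|\ge s/2\ge1$.
Therefore
\begin{equation}\label{eq:close}
\E\,\#\{j\in O:\sigma(Y_j(t))\ne Z'_j\}\le\delta n,\qquad \E\,d_H(X',X^*)\le\delta n .
\end{equation}

\textbf{Step 3 (Correcting the conditional law).}
Let $\lambda_{x',x^*}$ be the law of $Z'_O$ given $X'=x'$ and $X^*=x^*$.
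The average of $\KL(\lambda_{X',X^*}\|q_{X'})$ is the mutual information of $Z'_O$ and $X^*$ given $X'$.
It is at most the entropy of $X^*$ given $X'$.
By Eq.~\eqref{eq:close} and the concavity of $h$, this entropy is at most $nh(\delta)$.
Apply the second bound of Proposition~\ref{prop:local} to each $q_{x'}$, and then Eq.~\eqref{eq:inputlip}:
\[
\E\,\W(\lambda_{X',X^*},q_{X^*})\le\ell n\sqrt{2h(\delta)}+\ell\delta n .
\]
Conditionally on $(X',X^*)$, couple $Z'_O$ optimally to some $Z^*\sim q_{X^*}$.
Then $(X^*,Z^*)\sim q$.
Since $\sigma$ takes values in $[-1,1]$, the choice of $\delta$ gives
\begin{equation}\label{eq:err1}
\E\,|\sigma(Y_O(t))-Z^*|^2\le\eps n/9 .
\end{equation}

\textbf{Step 4 (Handing the input to the sampler).}
Let $\Xi_j(u)=\int_{-1}^u\sqrt{2M_{jj}}\,dB_j$, for $u\in[-1,T]$, be the driving path at site $j$.
Write $\|\cdot\|$ for the supremum norm on paths.
The equation $Y(u)=y+\int_{-1}^uMb(Y)\,dv+\Xi(u)$ has a unique solution for every continuous $\Xi$.
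It defines a map $\Psi(\Xi)=\sigma(Y_O(t))$.
By Gr\"onwall's inequality,
\begin{equation}\label{eq:lip}
|\Psi(\Xi)-\Psi(\Xi')|^2\le\Lambda^2\sum_j\|\Xi_j-\Xi'_j\|^2,\qquad\Lambda=e^{\kappa(T+1)/\tau}.
\end{equation}
Put $\Gamma_a=X^*_a\Xi_a$ for $a\in A$, and $\Gamma_j=\Xi_j$ for $j\in O$.
Because $\beta$ is odd and $w$ is even, $(X^*_a,\Xi_a)$ has the same law as $(-X^*_a,-\Xi_a)$.
Hence $\Gamma_a$ is independent of $X^*_a$.
Its law is that of $\Xi_a$ given $X^*_a=1$, which has density at most $2$ with respect to the law of $\Xi_a$.
Different sites are independent, so all the $\Gamma_j$ and $X^*_a$ are mutually independent.
The driving path at an input site is recovered as $\Xi_a=X^*_a\Gamma_a$.

\textbf{Step 5 (Finitely many random bits).}
Put $\eta=\eps/(9\Lambda^2)$.
The paths $\Xi_j$ have at most two different laws, which depend only on $T$ and $\kappa$.
They take values in a separable Banach space and have finite second moments.
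So there is a measurable map $Q$ with finite range $\mathcal C$ such that $\E\|\Xi_j-Q(\Xi_j)\|^2\le\eta/8$ for all $j$.
By the density bound, $\E\|\Gamma_j-Q(\Gamma_j)\|^2\le\eta/4$.

Let $C_0$ be the largest norm of a path in $\mathcal C$, and choose $r$ with $4C_0^2|\mathcal C|2^{-r}\le\eta/4$.
The law of $Q(\Gamma_j)$ is within $|\mathcal C|2^{-r}$ in total variation of the law of some $\theta_j(\omega_j)\in\mathcal C$, where $\omega_j$ consists of $r$ uniform bits.
We can therefore couple $\omega_j$ to $\Gamma_j$, independently across sites and independently of $X^*$, with $\E\|\Gamma_j-\theta_j(\omega_j)\|^2\le\eta$.
The numbers $C_0$ and $r$ depend only on $\ell$ and $\eps$.

Let $F(x,\omega)$ be the value of $\Psi$ on the paths $x_a\theta_a(\omega_a)$ for $a\in A$ and $\theta_j(\omega_j)$ for $j\in O$.
By Eq.~\eqref{eq:lip},
\begin{equation}\label{eq:err2}
\E\,|F(X^*,\omega)-\sigma(Y_O(t))|^2\le\Lambda^2n\eta=\eps n/9 .
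\end{equation}

\textbf{Step 6 (Truncation).}
The map $F$ has at most $(r+1)n$ Boolean arguments.
Flipping one of them changes a single path, and so moves $F$ by at most $2C_0\Lambda$ in Euclidean norm.
Expand $F$ in parities, with vector coefficients $\hat F(S)$.
The total-influence identity~\cite{ODonnell} gives
\[
\sum_S|S|\,|\hat F(S)|^2\le(r+1)\,C_0^2\Lambda^2n .
\]
Let $P$ be the part of $F$ of degree at most $k$, where $k=\lceil9(r+1)C_0^2\Lambda^2/\eps\rceil$.
Then $\E|P-F|^2\le\eps n/9$.
Combining this with Eqs.~\eqref{eq:err1} and~\eqref{eq:err2} by the triangle inequality in $L^2$ proves Eq.~\eqref{eq:main}, for the coupling of $(X^*,\omega)$ with $(X^*,Z^*)$.

Finally, $\sgn P_j\ne Z^*_j$ implies $(P_j-Z^*_j)^2\ge1$.
Given $X^*=x$, the pair $(\sgn P,Z^*)$ is a coupling of $\tilde q_x$ and $q_x$.
This proves Eq.~\eqref{eq:mainW}.
\end{proof}

\subsection{Proofs of the consequences}

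\begin{proof}[Proof of Corollary~\ref{cor:scores}]
The feature vectors of two strings at Hamming distance $d$ are at squared distance $2(1-e^{-d/n})\le2d/n$.
Jensen's inequality under an optimal coupling gives $\MMD(q,\tilde q)^2\le2\W(q,\tilde q)/n\le2\eps$.
Both claims now follow from the triangle inequality.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:objective}]
Take $P$ from Theorem~\ref{thm:main} at accuracy $\eps'\le1$.
Equation~\eqref{eq:main} implies $\sum_j\E P_j^2\le4n$.
Let $X'$ be a second uniform input, independent of $(X,\omega)$, and let $\rho$ be an independent uniform element of $\{1,\dots,R\}$.
For a site $j$, let $X^{(j)}$ equal $X$ within distance $\rho$ of $j$, and $X'$ elsewhere.
Put $f_j=\sgn P_j(X^{(j)},\omega)$.

Fix a term $c_v$ and a site $i\in S_v$.
The pair $(X^{(i)},\omega)$ is uniform, and $X^{(i)}$ agrees with $X$ on $S_v$.
Let $Z_O$ be coupled to this pair as in the theorem, so that $c_v(X^{(i)},Z_O)$ has the quantum expectation.

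For an output $j\in S_v$, the sites $i$ and $j$ are at distance at most one.
So $X^{(j)}$ arises from $X^{(i)}$ by resampling a set of inputs that all lie at distance $\rho$ or $\rho+1$ from $j$.
A monomial of degree at most $k$ meets that set for at most $2k$ values of $\rho$.
Parseval's identity therefore gives
\[
\E\bigl[P_j(X^{(j)},\omega)-P_j(X^{(i)},\omega)\bigr]^2\le\frac{4k}{R}\,\E P_j^2 .
\]
Writing $\eps_j$ for the contribution of coordinate $j$ to the left side of Eq.~\eqref{eq:main}, we obtain
$\Pr(f_j\ne Z_j)\le2\eps_j+8k\,\E P_j^2/R$.

The expectation of $c_v(X,f)$ differs from the quantum one by at most the sum of these probabilities over the outputs $j\in S_v$.
Summing over $v$, the total loss is at most $\Delta(2\eps'+32k/R)\,n$.
Choose $\eps'$ and then $R$ to make this at most $\eps n$.
Fixing the best values of $X'$, $\omega$ and $\rho$ gives a deterministic rule of radius at most $R$.
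\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:scale}]
Run $N=\lceil(n/\eta)^{1/\alpha}\rceil$ copies of the machine side by side.
The result is $\ell$-local on $Nn$ sites, so by hypothesis it has a sampler of size $(Nn)^{O(1)}$ with transport error at most $(Nn)^{1-\alpha}$.
Under an optimal coupling, some copy disagrees with its counterpart with probability at most $(Nn)^{1-\alpha}/N\le nN^{-\alpha}\le\eta$.
Output that copy.
\end{proof}

\end{document}
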